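# Rates in the Central Limit Theorem via a two-point Bayes formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Bonis's rates for the Central Limit Theorem in the Wasserstein distance of order $p\ge 2$, under the same moment conditions and in every dimension. We use Bayes' formula for a random sign observed in Gaussian noise in place of the usual truncated Hermite expansion. The rates then follow from two elementary bounds on the hyperbolic tangent and one application of Rosenthal's inequality.

## 1 Introduction

Consider a sequence $X_1,X_2,\dots$ of i.i.d. centered random vectors in $\mathbb R^d$ with identity covariance. Write $\nu_n$ for the law of $n^{-1/2}\sum_{i\le n}X_i$ and $\gamma$ for the standard Gaussian measure. The main result of Bonis [4, Theorem 8] states that a finite moment of order $p+m$, with $0\le m\le 2\le p$, implies

$$W_p(\nu_n,\gamma)=O\big(n^{-1/2+(2-m)/(2p)}\big), \tag{1}$$

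provided $p=2$ or $d=1$. He later removed this last restriction [5]. Our purpose is to give a simpler proof of (1), valid for all $p\geq 2$ and all $d$.

Building on Otto and Villani [12] and on Ledoux, Nourdin and Peccati [11], Bonis adds Gaussian noise to the sum and bounds $W_p$ by the integral, over all noise levels, of the norm of a conditional expectation. To estimate this norm, he resamples a summand as in Stein's method [18], truncates the increment at a height depending on the noise, and expands in an infinite series of Hermite polynomials. The moment tensors of every order must then be bounded, summed and integrated. The refinements of Fang and Koike [8], Bonis [6], Fang, Su, Wang and Wang [9] and Ruan [16] all keep the truncation and the series. The most direct proofs we know of are those of [5] and, for $m=2$, of [9].

We keep the interpolation, the resampling and the use of Rosenthal's inequality from these works, and change the step that links them. Suppose a summand and its independent copy are both revealed, together with all other summands, but not which of the two entered the sum. Only a sign remains unknown, and its conditional mean given the noisy sum is a hyperbolic tangent. This formula is classical for the binary Gaussian channel (see e.g. [10]) but, to our knowledge, has not been used for the present problem. It is exact, so no series is needed. It is bounded, so no truncation is needed. A single estimate then covers all noise levels and all values of $p$, $m$ and $d$.

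This gives a bound for independent summands in Theorem 4, from which (1) follows in Theorem 5. The proof uses only the two textbook facts recalled in Section 2. In particular, it bypasses the general coupling bounds of [4], and we do not discuss these or their application to diffusion approximation. As a complement, Proposition 6 shows that the same computation also yields dimension-free constants when combined with a transport inequality from [9].

## 2 Notations

We write $|x|$ and $x\cdot y$ for the Euclidean norm and scalar product, and $\|U\|_p=\mathbb E[|U|^p]^{1/p}$ for a random vector $U$. The distance $W_p(\nu,\mu)$ is the infimum of $\|U-U'\|_p$ over all pairs with $U\sim\nu$ and $U'\sim\mu$. Throughout, $p\ge2$, the vector $Z\sim\gamma$ is independent of all other variables, and $C$ denotes a constant depending only on $p$ and $d$. We set

$$\psi(x)=\min(|x|,|x|^2).$$

We rely on the following standard results.

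**Rosenthal's inequality** ([15], applied to each coordinate). If $U_1,\dots,U_n$ are independent random vectors in $\mathbb R^d$ with finite moments of order $p$, then

$$\Big\|\sum_i (U_i-\mathbb E[U_i])\Big\|_p\le C\Big(\sum_i\mathbb E[|U_i|^2]\Big)^{1/2}+C\Big(\sum_i\mathbb E[|U_i|^p]\Big)^{1/p}. \tag{2}$$

**Distance is at most length** ([1, Theorem 8.3.1]). Let $(\mu_\theta)$ be a weakly continuous family of probability measures with finite moments of order $p$, indexed by an open interval. Suppose that $\partial_\theta\mu_\theta+\operatorname{div}(v_\theta\mu_\theta)=0$ in the sense of distributions, for a Borel vector field $v$ such that $\theta\mapsto\|v_\theta\|_{L^p(\mu_\theta)}$ is integrable. Then, for $a<b$ in the interval,

$$W_p(\mu_a,\mu_b)\le\int_a^b\|v_\theta\|_{L^p(\mu_\theta)}\,d\theta. \tag{3}$$

## 3 The approach

Let $S$ be a random vector with law $\nu$ and $\|S\|_p<\infty$. For $\sigma>0$, define

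$$Y=S+\sigma Z,\qquad V_\sigma=\mathbb E[\sigma S-Z\mid Y].$$

The rotation $S\cos\theta+Z\sin\theta$ leads from $S$ to $Z$. With $\sigma=\tan\theta$, its position is $Y\cos\theta$ and its velocity is $(Z-\sigma S)\cos\theta$. Hence (3) gives the following form of the inequality of [11, 12]. The routine verification is in Subsection 5.1.

**Lemma 1.** *We have*

$$W_p(\nu,\gamma)\le\int_0^{\pi/2}\cos\theta\,\|V_{\tan\theta}\|_p\,d\theta .$$

It remains to bound $V_\sigma$.

### 3.1 The two-point formula

Fix $\sigma>0$ and, for $x,z\in\mathbb R^d$, let

$$g(x,z)=\sigma x\,\tanh\Big(\frac{|x|^2}{\sigma^2}+\frac{x\cdot z}{\sigma}\Big).$$

**Lemma 2.** *Suppose that $S=M+D$, where $D$ is integrable and $(M,-D)$ has the same law as $(M,D)$. Then*

$$\mathbb E[\sigma D\mid Y]=\mathbb E[g(D,Z)\mid Y].$$

*Proof.* Let $u(y)=D\cdot(y-M)/\sigma^2$, so that $g(D,Z)=\sigma D\tanh u(Y)$. Let $\varphi$ be the density of $\sigma Z$. Given $(M,D)$, the vector $Y$ has density

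$$\varphi(y-M-D)=\varphi(y-M)\,e^{-|D|^2/(2\sigma^2)}\,e^{u(y)}.$$

Since $(1-\tanh u)e^u=1/\cosh u$, Fubini's theorem gives, for every bounded measurable $f$,

$$\mathbb E\big[D\,(1-\tanh u(Y))\,f(Y)\big]=\int_{\mathbb R^d} f(y)\,\mathbb E\Big[D\,\frac{\varphi(y-M)\,e^{-|D|^2/(2\sigma^2)}}{\cosh u(y)}\Big]dy .$$

The quantity inside the last expectation is odd in $D$, so this expectation vanishes. □

*Remark.* The likelihood ratio of $-D$ against $D$ is $\ell=e^{-2u(Y)}$. The Hermite series in [5, Lemma 10] is the expansion of $\ell$, and that lemma amounts to $\mathbb E[D(1+\ell)\mid Y]=0$. But $\mathbb E[\ell^p\mid D]=e^{2p(p-1)|D|^2/\sigma^2}$, which is why $D$ is truncated there. Lemma 2 replaces $1+\ell$ by the bounded weight $\ell/(1+\ell)$, known in Monte Carlo methods as Barker's acceptance probability [2].

We need to know that $g$ is small and that its even part in $x$ is close to $(x\cdot z)x$. Set $w(x,z)=1+|x\cdot z|/|x|$, with $w(0,z)=1$, and note that $w(x,z)\le1+|z|$.

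**Lemma 3.** *For all $x,z\in\mathbb R^d$, writing $w=w(x,z)$, we have*

$$|g(x,z)|\le w\max(1,\sigma)\,\psi(x) \tag{4}$$

*and*

$$\frac{g(x,z)+g(-x,z)}2=\big(x\cdot z-R(x,z)\big)\,x,\quad\text{where}\quad |R(x,z)|\le w^3|x|\min\Big(1,\frac{|x|^2}{\sigma^2}\Big). \tag{5}$$

*Proof.* Let $r=|x|/\sigma$ and $a=x\cdot z/\sigma$, so that $|a|=(w-1)r$. For $|s|\le|a|$,

$$|\tanh(r^2+s)|\le\min\big(1,\;r^2+(w-1)r\big)\le w\min(1,r).$$

Taking $s=a$ gives $|g(x,z)|\le w|x|\min(\sigma,|x|)$, which implies (4). Next, since $\tanh'=1-\tanh^2$,

$$\frac{g(x,z)+g(-x,z)}2=\frac{\sigma x}2\big(\tanh(r^2+a)-\tanh(r^2-a)\big)=\Big(x\cdot z-\frac\sigma2\int_{-a}^a\tanh^2(r^2+s)\,ds\Big)x .$$

The subtracted term defines $R(x,z)$. Its absolute value is at most $|x\cdot z|\,w^2\min(1,r^2)$, and $|x\cdot z|\le w|x|$. □

### 3.2 Sums of independent variables

Let $S=\sum_{i=1}^n\xi_i$, where the $\xi_i$ are independent and centered, have finite moments of order $p$, and satisfy $\sum_i\mathbb E[\xi_i\xi_i^T]=I_d$. For $q\in\{2,p\}$, set

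$$L_q=\Big(\sum_i\mathbb E[\psi(\xi_i)^q]\Big)^{1/q}.$$

Take an independent copy $(\xi_i')$ of $(\xi_i)$ and let $D_i=(\xi_i-\xi_i')/2$. The $D_i$ are independent and symmetric, and

$$2\sum_i\mathbb E[D_iD_i^T]=I_d,\qquad \sum_i\mathbb E[\psi(D_i)^q]\le 2L_q^q, \tag{6}$$

where the inequality comes from $|D_i|\le\max(|\xi_i|,|\xi_i'|)$.

Since $\xi_i'$ is centered and independent of $Y$, we have $\mathbb E[\xi_i\mid Y]=2\,\mathbb E[D_i\mid Y]$. Exchanging $\xi_i$ and $\xi_i'$ fixes $S-D_i$ and changes the sign of $D_i$, so Lemma 2 applies to each $D_i$. Summing over $i$ gives

$$V_\sigma=\mathbb E[T(Z)-Z\mid Y],\qquad\text{where}\quad T(z)=2\sum_i g(D_i,z).$$

By Jensen's inequality and the independence of $Z$ and $(D_i)$,

$$\|V_\sigma\|_p^p\le\int_{\mathbb R^d}\|T(z)-z\|_p^p\,d\gamma(z). \tag{7}$$

For fixed $z$, the vector $T(z)$ is a sum of independent terms. By (2), (4) and (6), its fluctuations satisfy

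$$\|T(z)-\mathbb E[T(z)]\|_p\le C(1+|z|)\max(1,\sigma)(L_2+L_p).$$

As $D_i$ is symmetric, only the even part of $g$ contributes to the mean. Thus (5) and (6) give

$$\mathbb E[T(z)]-z=-2\sum_i\mathbb E[R(D_i,z)D_i], \tag{8}$$

and the norm of this vector is at most $2(1+|z|)^3B(\sigma)$, where

$$B(\sigma)=\sum_i\mathbb E\Big[|D_i|^2\min\Big(1,\frac{|D_i|^2}{\sigma^2}\Big)\Big].$$

Inserting these two bounds in (7), we obtain, for every $\sigma>0$,

$$\|V_\sigma\|_p\le C\max(1,\sigma)(L_2+L_p)+CB(\sigma).$$

We now apply Lemma 1. Since $\cos\theta\max(1,\tan\theta)\le1$, the first term contributes at most $C(L_2+L_p)$. For the second, note that $\tan\theta\ge\theta$ and that, for $r\geq 0$,

$$\int_0^{\pi/2}\min(1,r^2/\theta^2)\,d\theta\le\min(\pi/2,\,2r)\le2\min(1,r).$$

Therefore, by the Cauchy–Schwarz inequality and (6),

$$\int_0^{\pi/2}B(\tan\theta)\,d\theta\le2\sum_i\mathbb E\big[|D_i|\,\psi(D_i)\big]\le2\Big(\frac d2\Big)^{1/2}\big(2L_2^2\big)^{1/2}=2\sqrt d\,L_2 .$$

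This proves the following bound.

**Theorem 4.** *Let $p\ge2$, and let $\nu$ be the law of a sum of independent centered random vectors $\xi_1,\dots,\xi_n$ in $\mathbb R^d$ with finite moments of order $p$. If $\nu$ has identity covariance, then*

$$W_p(\nu,\gamma)\le C\,(L_2+L_p),\qquad L_q=\Big(\sum_{i=1}^n\mathbb E\big[\min(|\xi_i|^q,|\xi_i|^{2q})\big]\Big)^{1/q},$$

*where $C$ depends only on $p$ and $d$.*

## 4 Applications

### 4.1 Central Limit Theorem

We return to the i.i.d. setting and take $\xi_i=X_i/\sqrt n$. Whenever $q\le r\le2q$, we have $\psi(x)^q\le|x|^r$, and so

$$L_q\le n^{-(r-2)/(2q)}\,\mathbb E[|X_1|^r]^{1/q}.$$

Let $0\le m\le2$ and $\delta=(p+m-2)/(2p)$, so that $0\le\delta\le1/2$. To bound $L_p$, choose $r=p+m\in[p,2p]$. To bound $L_2$, choose $r=2+4\delta\in[2,4]$, which is at most $p+m$ because $p\ge2$. In both cases the power of $n$ is $-\delta$, and Theorem 4 gives the announced rates.

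**Theorem 5.** *Fix $d\ge1$, $p\ge2$ and $m\in[0,2]$. Suppose that the i.i.d. vectors $X_i\in\mathbb R^d$ are centered, have identity covariance, and satisfy $\mathbb E[|X_1|^{p+m}]<\infty$. Then, for every $n\ge1$,*

$$W_p(\nu_n,\gamma)\le C\Big(\mathbb E[|X_1|^{2+4\delta}]^{1/2}+\mathbb E[|X_1|^{p+m}]^{1/p}\Big)\,n^{-1/2+(2-m)/(2p)},$$

*where $\delta=(p+m-2)/(2p)$ and $2+4\delta\le p+m$.*

The cases $p=2$ and $d=1$ are the two assertions of [4, Theorem 8], including the endpoints $m=0$ and $m=2$. The remaining cases were first treated in [5]. On the real line, the case $m=2$ is due to Rio [14] for $p\le2$ and to Bobkov [3] for $p>2$, while the case $m=0$ goes back to Sakhanenko [17]. For $p=2$ and bounded vectors, Zhai [19] and Eldan, Mikulincer and Zhai [7] gave different arguments, which lose a logarithmic factor.

### 4.2 Dependence on the dimension

The rates (1) concern a fixed dimension, but much of the later work tracks the dependence on $d$. Fang, Su, Wang and Wang [9] removed $d$ from the constant by means of two ideas: a quadratic version of Lemma 1, and Bessel's inequality. Both can be applied directly to (7) and (8), as we show in Subsection 5.2.

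**Proposition 6.** *The constant in Theorem 4 can be chosen to depend on $p$ only.*

In particular,

$$W_p(\nu_n,\gamma)\le C_p\,n^{-1/2}\Big(\mathbb E[|X_1|^4]^{1/2}+\mathbb E[|X_1|^{p+2}]^{1/p}\Big).$$

Up to the value of $C_p$, this is the i.i.d. isotropic case of [9, Proposition 3.1], and it implies [5, Theorem 1]. These sharper bounds therefore do not require truncation or Hermite expansions either.

## 5 Proofs

### 5.1 Proof of Lemma 1

Let $F_\theta=S\cos\theta+Z\sin\theta$, with law $\mu_\theta$ and derivative $F'_\theta$. For $0<\theta<\pi/2$, let $v_\theta(y)=\mathbb E[F_\theta'\mid F_\theta=y]$. Since $F_\theta$ has a Gaussian density given $S$, Bayes' formula provides a version of $v$ that is Borel in $(\theta,y)$. For any smooth $\phi$ with compact support in $(0,\pi/2)\times\mathbb R^d$,

$$0=\mathbb E\Big[\int_0^{\pi/2}\frac{d}{d\theta}\phi(\theta,F_\theta)\,d\theta\Big]=\int_0^{\pi/2}\!\!\int_{\mathbb R^d}\big(\partial_\theta\phi+v_\theta\cdot\nabla\phi\big)\,d\mu_\theta\,d\theta .$$

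This is the equation required for (3). Moreover, $v_\theta(F_\theta)=-\cos\theta\,V_{\tan\theta}$, so

$$\|v_\theta\|_{L^p(\mu_\theta)}=\cos\theta\,\|V_{\tan\theta}\|_p\le\|S\|_p+\|Z\|_p .$$

Finally, $\theta\mapsto F_\theta$ is continuous in $L^p$ on $[0,\pi/2]$, with $F_0=S$ and $F_{\pi/2}=Z$. We may thus apply (3) and let $a\to0$ and $b\to\pi/2$. □

### 5.2 Proof of Proposition 6

Here $C_p$ denotes a constant depending only on $p$. We use two further results, neither of which is needed for Theorems 4 and 5. First, (2) holds with a constant independent of $d$ [13, Theorem 5.2]. Second, for any centered $\nu$ with a finite moment of order $p$,

$$W_p(\nu,\gamma)^2\le C_p\int_0^\infty\|V_\sigma\|_p^2\,\frac{\sigma\,d\sigma}{(1+\sigma^2)^3}. \tag{9}$$

This is [9, Proposition 3.2] with $\Sigma=I_d$, after the change of variables $\sigma^2=e^{2t}-1$.

We repeat the argument of Subsection 3.2 without replacing $w$ by $1+|z|$. By (2) and (4),

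$$\|T(z)-\mathbb E[T(z)]\|_p\le C_p\max(1,\sigma)\sum_{q\in\{2,p\}}\Big(\sum_i\mathbb E\big[w(D_i,z)^q\psi(D_i)^q\big]\Big)^{1/q}.$$

For any unit vector $e$, (6) gives $\sum_i\mathbb E[(e\cdot D_i)^2]=1/2$. Taking the scalar product of (8) with $e$ and using the Cauchy–Schwarz inequality and (5), we get

$$|\mathbb E[T(z)]-z|^2\le2\sum_i\mathbb E[R(D_i,z)^2]\le2\sum_i\mathbb E\Big[w(D_i,z)^6|D_i|^2\min\Big(1,\frac{|D_i|^4}{\sigma^4}\Big)\Big].$$

For each $x\ne0$, the variable $w(x,Z)-1$ is the absolute value of a real standard Gaussian, so the moments of $w(x,Z)$ depend neither on $x$ nor on $d$. We insert the last two displays in (7) and apply Minkowski's integral inequality, in $L^{p/q}(\gamma)$ for the first and in $L^{p/2}(\gamma)$ for the second. Together with (6), this gives

$$\|V_\sigma\|_p^2\le C_p(1+\sigma^2)(L_2+L_p)^2+C_p\sum_i\mathbb E\Big[|D_i|^2\min\Big(1,\frac{|D_i|^4}{\sigma^4}\Big)\Big].$$

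Finally, for $r\ge0$,

$$\int_0^\infty\frac{\sigma\,d\sigma}{(1+\sigma^2)^2}=\frac12,\qquad\int_0^\infty\min\Big(1,\frac{r^4}{\sigma^4}\Big)\frac{\sigma\,d\sigma}{(1+\sigma^2)^3}\le\min(1,r^2).$$

Hence (9) yields $W_p(\nu,\gamma)^2\le C_p(L_2+L_p)^2+C_p\sum_i\mathbb E[\psi(D_i)^2]$, and the last sum is at most $2L_2^2$ by (6). □

## References

[1] L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition, 2008.

[2] A. A. Barker. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Australian Journal of Physics*, 18, 1965.

[3] S. G. Bobkov. Berry–Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances. *Probability Theory and Related Fields*, 170, 2018.

[4] T. Bonis. Rates in the Central Limit Theorem and diffusion approximation via Stein's Method. Preprint, version of June 30, 2016.

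[5] T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate Central Limit Theorem. *Probability Theory and Related Fields*, 178, 2020. Numbering as in arXiv:1905.13615.

[6] T. Bonis. Improved rates of convergence for the multivariate Central Limit Theorem in Wasserstein distance. *Electronic Journal of Probability*, 29, 2024.

[7] R. Eldan, D. Mikulincer, and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Annals of Probability*, 48, 2020.

[8] X. Fang and Y. Koike. From $p$-Wasserstein bounds to moderate deviations. *Electronic Journal of Probability*, 28, 2023.

[9] X. Fang, Z.-Y. Su, J. Wang, and X. Wang. Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354, 2026.

[10] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51, 2005.

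[11] M. Ledoux, I. Nourdin, and G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. *Geometric and Functional Analysis*, 25, 2015.

[12] F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 173, 2000.

[13] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

[14] E. Rio. Upper bounds for minimal distances in the central limit theorem. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 45, 2009.

[15] H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 8, 1970.

[16] Y. Ruan. Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions. arXiv:2611.33258, 2026.

[17] A. I. Sakhanenko. Estimates in the invariance principle. *Proc. Inst. Math. Novosibirsk*, 5, 1985.

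[18] C. Stein. *Approximate Computation of Expectations*. Institute of Mathematical Statistics, 1986.

[19] A. Zhai. A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields*, 170, 2018.
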